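# Bounding VC-Dimension for Neural Networks: Two Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karpinski–Macintyre bound on the VC-dimension of sigmoidal networks with m nodes and w weights has leading term (mw)². This term comes from Khovanskii's procedure, which removes the sigmoids one at a time and then applies Bézout's theorem. We show that no better final estimate can lower the exponent 2. There are one-hidden-layer networks with polynomial output for which the procedure, run in a suitable order, ends with 2^{Ω((mw)²/log³ mw)} nondegenerate real solutions. With one sigmoid node it can end with 2^{Ω(w²/log w)} in every order. In both cases the original system has only 2^{O(mw log mw)}. We also construct analytic, o-minimally definable activations, arbitrarily close to the standard sigmoid, for which two hidden nodes and a polynomial output give a finite VC-dimension exceeding any prescribed function of the input dimension. Whether the quadratic term can be removed for the standard sigmoid by other means remains open.

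## 1 Introduction

Macintyre and Sontag [MS93] deduced from o-minimality that sigmoidal networks have finite VC-dimension (cf. [KCB26] for recent architectures). Karpinski and Macintyre [KM95, KM97] obtained the bound

(mw)² + O(mw log(mwd)),

where d bounds the degrees of the polynomials at the nodes. They expected that (mw)² could be replaced by mw. In view of Koiran and Sontag [KS97], this would be nearly optimal.

Their proof depends on Khovanskii's theorem [K91] in two ways. The quadratic term is the logarithm of his factor 2^{q(q−1)/2}, where q is the number of transcendental functions. And the activation must be Pfaffian for his theorem to apply. We ask whether either feature is an artifact of the estimates.

The factor 2^{q(q−1)/2} certainly looks like one. It arises from applying Bézout's theorem to a tower of iterated Jacobians, whose degrees double at each step. Iterated Jacobians are very special polynomials, so one might hope that a finer count gives a singly exponential bound. Bihan and Sottile [BS07] use a finer count for fewnomials, but their exponent is still quadratic. The sharpness results of [BHH26] concern the degrees rather than q.

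We show that this hope is false, even if only real nondegenerate solutions are counted. The reason is that the tower can compute in parallel: O(log n) of its steps square n independent variables at once. The construction uses two familiar ideas. One is the creation of real roots by iterating x² − 2 (cf. [BC76]). The other is the indexing of n items by log n variables, as in arithmetization [S92].

The second result, on non-Pfaffian activations, is simpler. It adapts an idea of Gwoździewicz, Kurdyka and Parusiński [GKP99], who showed that subanalytic curves obey no Bézout bound of prescribed growth.

We do not settle the expectation of [KM95], and we prove no new upper or lower VC bound for the standard sigmoid. Our results rule out two routes to one.

## 2 Formulation and Main Results

**2.1.** Put σ(x) = 1/(1 + e^{−x}). Logarithms are to base 2. A solution of a square system is *nondegenerate* if the Jacobian does not vanish there.

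A *one-layer network* with m sigmoid nodes, input ξ and weights θ ∈ R^w computes the sign of

τ(ξ, θ) = P(ξ, θ, σ(L₁), …, σ(L_m)).

Here the L_j are bilinear in (ξ, θ), and P is a polynomial, whose degree we call the degree of the network.

The method of [KM95] requires a uniform bound on the number of connected components of regular fibres. This includes the solution sets of the square systems τ(ξ_i, θ) = 0, i = 1, …, w. Such a system has the form

P_i(θ, y) = 0 (i ≤ w),  y_j = σ(Λ_j(θ)) (j ≤ q),  (1)

with P_i polynomial, Λ_j linear and q ≤ mw. We list only those sigmoids which actually occur in the P_i.

**2.2.** We recall Khovanskii's procedure; see [K91], or [LN26] for a short account. The form

ω_j = dy_j − y_j(1 − y_j) dΛ_j

vanishes on the hypersurface y_j = σ(Λ_j). Dropping this equation from (1) leaves a curve, on which ω_j has a zero between any two consecutive solutions. One replaces the dropped equation by this tangency condition, and repeats.

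Thus an *order of removal* π, which is a permutation of {1, …, q}, determines polynomials J₁, …, J_q by

J_i dθ ∧ dy = dP₁ ∧ … ∧ dP_w ∧ dJ₁ ∧ … ∧ dJ_{i−1} ∧ ω_{π(i)} ∧ … ∧ ω_{π(q)}.  (2)

We call P₁ = … = P_w = J₁ = … = J_q = 0 the *final system*. Apart from small perturbations and the treatment of noncompact curves, the proof bounds the number of solutions of (1) by that of the final system. The latter is then estimated by Bézout's theorem.

**Theorem 1.** *There is c > 0 such that the following holds whenever mw is sufficiently large. There are a one-layer network with m sigmoid nodes, w weights and degree at most (mw)², and w inputs, such that:*

*i) the system (1) has 2^{O(mw log mw)} nondegenerate solutions;*

*ii) for a suitable order of removal, the final system has at least 2^{c(mw)²/log³(mw)} nondegenerate real solutions.*

A careful choice of order does not rescue the procedure.

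**Theorem 2.** *There is c > 0 such that the following holds for all sufficiently large w. There are a one-layer network with one sigmoid node, w weights and degree at most w², and w inputs, such that:*

*i) the system (1) has 2^{O(w log w)} nondegenerate solutions;*

*ii) for every order of removal, the final system has at least 2^{cw²/log w} nondegenerate real solutions.*

*Note:* The solutions that we construct satisfy 0 < y_j < 1. Being nondegenerate, they survive small changes of the coefficients, inputs and right-hand sides. So ii) holds on an open set of systems, and general position does not help. In particular, no bound on the number of real or complex solutions of the final system can replace (mw)² by (mw)^{2−ε}.

**2.3.** For an activation ρ, let A_k(ρ) be the network with input ξ ∈ R^k, weights a, b, b′, c ∈ R^k and two hidden nodes which computes the sign of

(b·ξ) ρ(a·ξ) + (b′·ξ) ρ(−a·ξ) − c·ξ.

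By [KM97], VC-Dim(A_k(σ)) = O(k²).

**Theorem 3.** *Let g: N → N and ε > 0 be arbitrary. There is a real-analytic function ρ, definable in R_{an,exp}, strictly increasing from 0 to 1 and with |ρ − σ| ≤ ε, such that*

g(k) ≤ VC-Dim(A_k(ρ)) < ∞ *for every k ≥ 3.*

## 3 Iterated Tangencies

**3.1.** Let V be a smooth k-manifold, and let f₁, …, f_k be smooth functions on V. We define the *terminal points* of (V; f₁, …, f_k) by induction. If k = 0, every point is terminal. If k > 0, a point p is terminal when both of the following hold:

i) The coefficient of df₁ ∧ … ∧ df_k in local coordinates vanishes at p and has nonzero differential there. Its zero set near p is then a hypersurface V′.

ii) The point p is terminal for (V′; f₂, …, f_k).

**Lemma 1.** *Let V be given near p ∈ R^{w+k} by P₁ = … = P_w = 0, with the dP_i independent (w = 0 is allowed). Define J₁, …, J_k as in (2), with df_i in place of ω_{π(i)}. Then p is terminal if and only if it is a nondegenerate solution of P = J = 0.*

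*Proof.* On V, the function J₁ is a nowhere vanishing multiple of the coefficient of df₁ ∧ … ∧ df_k. So i) says exactly that J₁(p) = 0 and that dP₁, …, dP_w, dJ₁ are independent at p. In that case V′ is given by P = J₁ = 0. Now use induction on k. ∎

The terminal points therefore do not depend on the equations chosen for V. In particular, they persist if a variable and the equation of a large sphere are added to make the curves compact.

For a smooth function H of an ordered list of variables x₁, …, x_k, let N(H) be the number of terminal points of (dom H; H, x₂, …, x_k). By Lemma 1, these are the nondegenerate zeros of k polynomials in the derivatives of H of order at most k. Hence any finite set of them persists under perturbations of H that are C^{k+1}-small near that set.

The aim of this section is the following.

**Proposition.** *For all ℓ, T ≥ 1 there is a polynomial H in k = 2^ℓ + 1 + T(4ℓ + 4) variables, of degree at most k, with*

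N(H) ≥ (2^T − 1)^{2^ℓ − 1}.

**3.2.** We first show that two steps of the tower can take a critical value, or extract a Taylor coefficient. Write x̄ = (x₁, …, x_k), with k ≥ 1.

**Lemma 2.** *Let G(z, x̄) be smooth, and put K = ∂G/∂z. Let η(x̄) be smooth on an open set U, with K_z = 0 and K_{zz} ≠ 0 along z = η. Put K\*(x̄) = K(η(x̄), x̄) on U. Then*

N(G − tz) ≥ N(K\*),

*where t is a new variable and the variables on the left are ordered z, x₁, t, x₂, …, x_k.*

*Proof.* The first form has coefficient ∂(G − tz)/∂z = K − t. It vanishes transversally on the hypersurface t = K, which has coordinates (z, x̄).

On that hypersurface the second form is

dx₁ ∧ dt ∧ dx₂ ∧ … ∧ dx_k = −K_z dz ∧ dx̄.

It vanishes transversally along z = η. There x̄ are coordinates, and the remaining functions t, x₂, …, x_k become K\*, x₂, …, x_k. So each terminal point for K\* lifts to one for G − tz. ∎

**Lemma 3.** *Let G(z, x̄) be smooth near {0} × R^k, and put G′(x̄) = G_z(0, x̄). If N(G′) ≥ ν with ν finite, then for all large M*

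N(G + Mz³/3 − tz) ≥ ν,

*with the variables ordered as in Lemma 2.*

*Proof.* Apply Lemma 2 to G + Mz³/3, so that K = G_z + Mz². With μ = 1/M, the equation K_z = 0 reads

2z + μG_{zz} = 0.

Let U be a bounded open set containing ν terminal points for G′. By the implicit function theorem, for small μ there is a solution z = η(μ, x̄) near the closure of U. It is smooth in (μ, x̄) and vanishes for μ = 0. Hence η is μ times a smooth function.

For large M we have K_{zz} = 2M + G_{zzz} ≠ 0 along z = η. Moreover

K\* = G_z(η, x̄) + η²/μ

tends to G′ as μ → 0, uniformly on U together with all derivatives. So N(K\*) ≥ ν for large M. ∎

**Lemma 4.** *Let G(z₁, …, z_L, x̄) be smooth near the hyperplane z₁ = 0. Let G′(x̄) be the value of ∂^L G/∂z₁…∂z_L at z₁ = … = z_L = 0. If N(G′) ≥ ν with ν finite, then there are constants M_i such that*

W = Σ_{i=1}^{L} z₁⋯z_{i−1} (M_i z_i³/3 − t_i z_i)

*satisfies N(G + W) ≥ ν, for a suitable order of the variables. Here t₁, …, t_L are new variables.*

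*Proof.* Let G_i be the value of ∂^i G/∂z₁…∂z_i at z₁ = … = z_i = 0. Put W_L = 0 and

W_{i−1} = z_i W_i + M_i z_i³/3 − t_i z_i.

Then W_i does not involve z_i. So the derivative of G_{i−1} + z_i W_i with respect to z_i, at z_i = 0, is G_i + W_i.

By Lemma 3, N(G_i + W_i) ≥ ν implies N(G_{i−1} + W_{i−1}) ≥ ν once M_i is large. Choose M_L, …, M₁ in this order. Finally, W₀ = W. ∎

**3.3. Proof of the Proposition.** Put p₀(x) = x and p_{j+1} = p_j² − 2. Since p_T(2 cos φ) = 2 cos(2^T φ), the derivative p_T′ has 2^T − 1 simple real zeros.

Let S range over the n = 2^ℓ − 1 nonempty subsets of {1, …, ℓ}, and write S^c for the complement. Introduce *data variables* x_S, and put ν = (2^T − 1)^n.

The other variables form *blocks* 0, …, T.

- Block T consists of a_T and t_T.
- Block j < T consists of a_j and t_j, of L = 2ℓ + 1 variables e_j, u_{j1}, …, u_{jℓ}, v_{j1}, …, v_{jℓ}, and of L further variables supplied by Lemma 4. It has 4ℓ + 4 variables in all.

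Write u_j^S = ∏_{i∈S} u_{ji}, and likewise v_j^S. Put

A_{T,S} = a_T,  A_{j,S} = a_j² (u_j^S + v_j^S) for j < T.

By downward induction on j we construct polynomials

H_j = C_j + Σ_S A_{j,S} p_j(x_S)  (3)

with first variable a_j and N(H_j) ≥ ν. Here C_j will involve only the blocks j, …, T.

*The case j = T.* Take C_T = a_T³/3 − t_T a_T. Order the variables as a_T, then the x_S, then t_T. The first tangency hypersurface is

t_T = a_T² + Σ_S p_T(x_S).

On it, the next form has coefficient ±2a_T. On a_T = 0, the following n forms have, in turn, the coefficients ±p_T′(x_S). Hence N(H_T) = ν.

*From j + 1 to j.* We drop the index j from the variables of block j. Let Z be the product of the L variables e, u_i, v_i, and put

ψ = Σ_S (u^S + v^S) p_j(x_S),

κ = ½ Σ_S u^{S^c} v^{S^c} A_{j+1,S},

B = C_{j+1} − 2 Σ_S A_{j+1,S},

G = −ψ²/(1 + eκ) + ZB.

The function G is smooth where 1 + eκ ≠ 0, and in particular near e = 0.

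We compute the coefficient of Z in the Taylor expansion of G in e, u, v. The term of −ψ²/(1 + eκ) that is linear in e is eκψ². Its coefficient of Z is

½ Σ_S A_{j+1,S} · (coefficient of u^S v^S in ψ²).

Since S is nonempty, the monomial u^S v^S arises in ψ² only as the product of the terms u^S p_j(x_S) and v^S p_j(x_S). Its coefficient is therefore 2p_j(x_S)². So the coefficient of Z in G is

Σ_S A_{j+1,S} p_j(x_S)² + B = H_{j+1}.

By Lemma 4, with z₁ = e, there is a polynomial W in the variables of block j other than a and t such that N(G + W) ≥ ν.

Now consider

K = a²(1 + eκ) + 2aψ + ZB + W.

Where 1 + eκ ≠ 0, it has a nondegenerate critical point in a, namely a = −ψ/(1 + eκ). The critical value is G + W. By Lemma 2, the polynomial H_j = ∫₀^a K da − ta satisfies N(H_j) ≥ ν. It has the form (3), with

C_j = aZ·C_{j+1} + D_j,  (4)

D_j = a³(1 + eκ)/3 − 2aZ Σ_S A_{j+1,S} + aW − ta.

This completes the induction.

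We have deg κ ≤ L and deg W ≤ L + 2, so deg D_j ≤ L + 4. Since deg C_T = 3, equation (4) gives deg C₀ ≤ 3 + T(L + 1) ≤ k. Since p₀(x) = x, the remaining terms of H₀ have degree at most ℓ + 3 ≤ k. Take H = H₀. ∎

**3.4.** We restate the result in the form needed below. Rename the variables of H, in order, as x, r₂, …, r_k, so that x = a₀. Put

E(x, r₁, …, r_k) = H(x, r₂, …, r_k) − r₁.

Then the hypersurface E = 0, with the functions r₁, …, r_k, has at least ν terminal points.

Given a large q, take ℓ = ⌊log q⌋ − 1 and T = ⌊(q/2 − 1)/(4ℓ + 4)⌋. Then

k ≤ q  and  log ν ≥ (T − 1)(2^ℓ − 1) ≥ q²/(33 log q).  (5)

## 4 Application to Neural Nets

**4.1. From polynomial systems to networks.** Suppose that we have w polynomials P_i in w weights, the first of which is x, and in r₁, …, r_k. Suppose also that each r_j occurs in exactly one P_i, and that each P_i contains at most m of the r_j.

Substitute r_j = R(2y_j − 1) and y_j = σ(η_j x), for constants R > 0 and η_j. The result is a system (1) for a one-layer network. Indeed, let hidden node j compute σ(ξ_j x). Let the output be Σ_i ξ′_i P_i, where P_i reads its y-variables from the hidden nodes. In the i-th input, ξ′ is the i-th unit vector and ξ lists the slopes η_j needed by P_i. The degree increases by one.

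A square system with fewer than w equations can be padded with new weights θ and equations θ = 0.

When all η_j are zero, ω_j is a nonzero constant multiple of dr_j. By Lemma 1, the terminal points of the regular manifold P = 0, for the functions r_{π(1)}, …, r_{π(k)}, are then nondegenerate solutions of the final system for the order π.

Fix finitely many such points for each order. Choose R so large that they all satisfy 0 < y_j < 1. The polynomials J_i depend continuously on η, so the points persist for all small η. We may therefore take the η_j nonzero, and even linearly independent over Q.

For part i) of both theorems we use one observation. Let F(x, y₁, …, y_k) be a polynomial of degree at most k. Then

F(x, σ(η₁x), …, σ(η_k x)) has fewer than (k + 1)^{k+1} isolated real zeros.  (6)

To see this, multiply by ∏_j (1 + e^{−η_j x})^k. The product is a sum of at most (k + 1)^k real exponentials, with polynomial coefficients of degree at most k. It is annihilated by a product of at most (k + 1)^{k+1} operators d/dx − λ with λ real. Rolle's theorem now gives (6).

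**4.2. Proof of Theorem 2.** Take E as in (5), with q = ⌊(w − 1)/2⌋. Let I₁, …, I_k be the Lagrange polynomials for the nodes 1, …, k. Use the 2k + 1 weights x, α_i, β_i and the 2k + 1 equations

∏_{j=1}^{k} (α_i − j) = 0,  β_i − r_i = 0  (i ≤ k),

E(x, Σ_i I₁(α_i)β_i, …, Σ_i I_k(α_i)β_i) = 0.

Each equation contains at most one r_i, and each r_i occurs once. The degrees are at most k², so 4.1 gives a network with one sigmoid node and degree at most w².

Let π be any order of removal. Consider the branch on which α_{π(j)} = j for all j. There the differentials of the equations are independent, and the last equation becomes

E(x, r_{π(1)}, …, r_{π(k)}) = 0.

By 3.4, this branch has at least ν terminal points for the order π. Together with 4.1 and (5), this proves ii).

There are k^k choices of α. For each of them, (1) reduces to a single equation of the form (6), and x determines the remaining weights. This proves i). ∎

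**4.3. Proof of Theorem 1.** Put Q = mw and λ = ⌈log Q⌉.

If m ≤ 100λ, then w ≥ Q/(100λ). The claim follows from Theorem 2, with m − 1 nodes unused.

If w ≤ 100λ, then m ≥ Q/(100λ). Use the single equation E = 0, with q = m in (5), and apply 4.1 and (6).

Now let m, w > 100λ. We must distribute the variables r among the equations, with at most m in each. In the Proposition take

ℓ = ⌊log Q⌋ − 2,  f = ⌊m/(4ℓ + 4)⌋,  h = ⌊w/(4ℓ + 4)⌋,  T = fh − 1.

Then f, h ≥ 25, and

log ν ≥ (T − 1)(2^ℓ − 1) = Ω(Q²/λ²).

Divide the blocks 0, …, T into h runs of f consecutive blocks. Call the variables a_j, u_{ji}, v_{ji} of the first block of each run *public*. The polynomial D_j in (4) involves only block j and the variables a, u, v of block j + 1.

Besides the weight x = a₀, introduce the following weights and equations.

i) For each public variable r ≠ x, a weight β_r and the equation β_r = r. In all the other equations, write β_r in place of r.

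ii) For each run i = 0, …, h − 1, a weight γ_i and the equation γ_i = C_{if}. Expand the right side by (4) through the run. Unless the run is the last, write γ_{i+1} for C_{(i+1)f}. Apart from weights, this equation involves only the non-public variables of its own run, and there are at most m of them.

iii) Divide the data variables into ⌈n/m⌉ packs of size at most m. For each pack, a weight δ and the equation δ = Σ x_S(u₀^S + v₀^S), summed over the pack.

iv) The equation γ₀ + x² Σδ − r₁ = 0, with the sum taken over all packs.

There are as many equations as weights, namely

h(2ℓ + 2) + ⌈n/m⌉ ≤ w/2 + w/4 + 1 ≤ w.

Each r_j occurs in exactly one equation, and no equation contains more than m of them. In particular k ≤ Q. The degrees are at most k, so the network of 4.1 has degree at most Q².

The equations are triangular in the β, γ, δ and r₁, so their differentials are independent. Eliminating β, γ and δ leaves exactly E = 0. Thus projection to (x, r) identifies their zero set with the hypersurface of 3.4. Part ii) of the theorem follows from 4.1, and part i) from (6). ∎

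**4.4. Proof of Theorem 3.** Put s(x) = 2σ(x) − 1 = tanh(x/2). Let T_N denote the Chebyshev polynomial of degree N.

**Lemma 5.** *For every n there are distinct x₁, …, x_n with the following property. For all large N and every δ ∈ {±1}^n, there is t such that δ_i T_N(s(x_i + t)) ≥ 1/2 for all i.*

*Proof.* We have T_N(s(x)) = cos Nφ(x), where φ = arccos s. The derivative φ′ = −1/(2 cosh(x/2)) is not constant, and φ″ is bounded. Choose the x_i so that the φ′(x_i) are linearly independent over Q.

By Kronecker's theorem and compactness, there is Λ such that the vectors (λφ′(x_i))_i, |λ| ≤ Λ, come within 1/2 of every point of (R/2πZ)^n in each coordinate. For t = λ/N,

Nφ(x_i + t) = Nφ(x_i) + λφ′(x_i) + O(Λ²/N).

So for large N we can bring all the phases within 1 of 0 or of π, as prescribed by δ. Finally, cos 1 > 1/2. ∎

Assume ε < 1/2. Put N_{−1} = −1 and N₀ = 0. For j ≥ 1, let

n_j = max{g(k) : k < N_{j−1} + 4}.

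Choose N_j > N_{j−1}, with N_j ≡ j mod 2, large enough for Lemma 5 with n = n_j. Then choose ε_j > 0 so that

|ε_j (1 − z²) T_{N_j}(z)| ≤ 2^{−j} ε for all complex z with |z| ≤ j + 1,

and so that ε_j ≤ ε_{j−1}/4 when j ≥ 2. Define

F(z) = (1 + z)/2 + Σ_{j≥1} ε_j (1 − z²) T_{N_j}(z),  ρ(x) = F(s(x)).

The function F is entire, with F(−1) = 0 and F(1) = 1. Cauchy's estimate gives |F′ − 1/2| ≤ ε on [−1, 1]. So ρ is analytic, increases strictly from 0 to 1, and satisfies |ρ − σ| ≤ ε.

It is definable in R_{an,exp}, which is o-minimal [DMM94]. Every definable family in an o-minimal structure has finite VC-dimension [L92, MS93]. This gives the upper bound.

For the lower bound, let k ≥ 3, and choose j ≥ 1 with

N_{j−2} + 4 ≤ k < N_{j−1} + 4.

Put D = N_{j−2} + 2. The function s is odd, and T_N has the parity of N. Hence

(ρ(x) + (−1)^j ρ(−x))/2 = R(s) + (1 − s²) Σ ε_i T_{N_i}(s),

where s = s(x), the sum runs over i ≥ j with i ≡ j mod 2, and R is a polynomial of degree at most D.

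Since D + 2 ≤ k, we may use the inputs

ξ(x) = (x, 1, e^x, …, e^{Dx}, 0, …, 0) ∈ R^k.

Fix t and put z = e^{x+t}, so that s(x + t) = (z − 1)/(z + 1). Both (z + 1)^D and (z + 1)^D R(s(x + t)) are polynomials in e^x of degree at most D. So there are weights, depending only on t, such that for all x

a·ξ(x) = x + t,  b·ξ(x) = (z + 1)^D/2,

b′ = (−1)^j b,  c·ξ(x) = (z + 1)^D R(s(x + t)).

With these weights, the output of A_k(ρ) at ξ(x) is a positive multiple of

Σ ε_i T_{N_i}(s(x + t)).

The terms with i > j contribute at most ε_j/3 in absolute value. By Lemma 5, at n_j fixed points we can make the term i = j at least ε_j/2 in absolute value, with any prescribed signs. These points are therefore shattered, and n_j ≥ g(k). ∎

## 5 Prospects

**5.1.** Theorems 1 and 2 concern the procedure of 2.2, with all solutions of the final system counted. They do not exclude a method which follows only selected arcs, varies the order of removal from branch to branch, or simplifies the system first. In our examples the elementary argument (6), which treats all the exponentials together, gives the singly exponential bound that the procedure misses. This supports the proposal in [KM95] to remove the exponentials simultaneously.

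**5.2.** By Theorem 3, any such method must use more than analyticity and o-minimality of the activation. For the standard sigmoid, the first case to decide is that of Theorem 2: one sigmoid node and a polynomial output. Is the VC-dimension there O(w log(wd))?
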